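\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\FP}{\mathsf{FP}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\cB}{\mathsf{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\dstar}{\tilde\delta_\star}
\newcommand{\dinit}{\delta^{(\mathsf{i})}}

\title{A short proof of polynomial mixing for the spike-and-slab\\
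Gibbs sampler in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atchad\'e proved that a warm-started Gibbs sampler for variable selection in
linear regression mixes in polynomial time when the posterior contracts. We give
a short, self-contained proof of this theorem. It rests on the law of total
variance and on the fact that adding a variable to a model cannot make the joint
posterior density much smaller. The proof needs none of the restricted
eigenvalue, coherence and noise bounds used in the original, and it gives a
smaller bound on the mixing time.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov chain can sample well from a good starting point even though its
spectral gap is tiny, because the regions that trap it may carry almost no mass.
Bayesian variable selection is a natural place to look for this behavior. With
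$p$ regressors and a Gaussian spike-and-slab prior, the posterior is a mixture of
$2^p$ Gaussian distributions, most of them of negligible weight. It is usually
explored by a Gibbs sampler that alternates between the model and the
coefficients \cite{GM97,NH14}.

Atchad\'e \cite[Theorem 6]{At} showed that this sampler mixes in polynomial time
if the posterior contracts and the initial model has no false negatives and few
false positives. (Statement numbers and comparisons refer to the arXiv version of
\cite{At}.) That proof has three stages. The first defines an approximate
spectral gap and relates it to mixing. The second bounds this gap by extending
the decomposition theorem of Madras and Randall \cite{MR02}. The third estimates
the overlap of neighboring mixture components, using the Woodbury identity, a
restricted eigenvalue condition, the coherence of the design and a bound on the
noise. Jiang \cite{Ji23} takes the same route for a related quasi-posterior. We
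know of no other proof of the theorem.

We show that the overlap need not be estimated. What governs the sampler is the
product of an overlap and a mixture weight, and the normalizing constant that
makes the third stage hard cancels from this product. What remains is a pointwise
inequality that can be read off the prior. It controls the difference between two
component means in one line, and the first two stages then reduce to a short
variance computation.

The tools in that computation are standard. The description of a two-block Gibbs
sampler by conditional expectations is from \cite{LWK94}. Splitting the variance
of a mixture into local variances and mean differences is common in work on
Poincar\'e inequalities \cite{CM10,Sc18}, and so is summing differences along
paths \cite{DS91,MR02}. Discarding a small set at the price of an additive error
goes back to \cite{LS93} and to weak Poincar\'e inequalities \cite{RW01}. It is
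the main idea of \cite{At}, and general versions for mixtures appear in
\cite{HMRW24,Qin26}. From \cite{At} we also take the graph of nested models, the
pointwise comparison of neighboring densities, and the determinant bound on model
weights. Our contribution is to keep the weight inside the comparison, and the
direct argument that this allows. No cited result is used in the proofs.

Section \ref{sec:mix} states a lemma on Gibbs samplers for mixtures. Section
\ref{sec:lm} applies it to regression, giving Theorem \ref{thm:main} and, as
Corollary \ref{cor:at}, the theorem of \cite{At}. The complete proofs are in
Section \ref{sec:proofs}. The appendix holds two complements on which these
proofs do not depend: a lower bound, and a short proof of the general mixture
theorem of \cite{At}.

\section{Mixing times of Gibbs samplers for mixtures}\label{sec:mix}

Let $\pi=\sum_{i\in\I}w_i\pi_i$ be a finite mixture of probability densities with
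respect to a measure $\rmd x$, with weights $w_i>0$. A density and its measure
share the same symbol. Put $\pi(i\vert x)=w_i\pi_i(x)/\pi(x)$. The lazy Gibbs
sampler for $\pi$ has kernel
\begin{equation}\label{eq:K}
K(x,E)=\frac12\mathbf 1_E(x)+\frac12\sum_{i\in\I}\pi(i\vert x)\,\pi_i(E).
\end{equation}
As in \cite{At}, we normalize total variation as
$\|\mu-\nu\|_\tv=2\sup_E(\mu(E)-\nu(E))\in[0,2]$.

\begin{lemma}\label{lem:key}
Let $c\in(0,1]$, and write $i\to j$ if $w_i\pi_i\geq c\,\pi_j$ pointwise. Let
$i_\star\in\I$ and $\I_0\subseteq\I$ be such that every $i\in\I_0$ leads to
$i_\star$ along at most $k$ arrows, and put $\eta=\sum_{i\notin\I_0}w_i$. If
$\nu_0$ is a probability measure with $\nu_0\leq B\pi$, then for every integer
$N\geq0$,
\[
\|\nu_0K^N-\pi\|_\tv^2\leq B\exp\left(-\frac{cN}{2(k+1)^2}\right)+B^2\eta .
\]
\end{lemma}
\begin{proof}
See Section \ref{sec:proof:key}.
\end{proof}

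The left side of the condition $w_i\pi_i\geq c\,\pi_j$ is the joint density of
the label and the state. In a Bayesian model it is proportional to prior times
likelihood, which makes the condition easy to check.

\section{Analysis of the spike-and-slab Gibbs sampler}\label{sec:lm}

Let $z\in\rset^n$ be a response and $X\in\rset^{n\times p}$ a design with columns
$X_1,\ldots,X_p$, where $p\geq2$. A model is an element $\delta$ of
$\Delta=\{0,1\}^p$. We identify it with its support, whose size is
$\|\delta\|_0$. Under the prior, the $\delta_j$ are independent
$\mathsf{Ber}(\mathsf q)$ variables and
$\theta\vert\delta\sim\mathbf N(0,D_{(\delta)})$. Here $D_{(\delta)}$ is
diagonal, with $j$-th entry $1/\rho$ if $\delta_j=1$ and $\gamma$ if
$\delta_j=0$. The likelihood is $\mathbf N(X\theta,\sigma^2I_n)$, with $\sigma>0$
known. Writing $\varphi(\cdot\,;\Sigma)$ for the $\mathbf N(0,\Sigma)$ density,
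the posterior is
\begin{equation}\label{eq:post}
\Pi(\delta,\theta\vert z)\propto
\left(\frac{\mathsf q}{1-\mathsf q}\right)^{\|\delta\|_0}
\varphi(\theta;D_{(\delta)})\,\varphi(z-X\theta;\sigma^2I_n).
\end{equation}
Its $\theta$-marginal is the mixture $\pi=\sum_\delta w_\delta\pi_\delta$, where
$w_\delta=\Pi(\delta\vert z)$ and $\pi_\delta=\Pi(\cdot\vert\delta,z)$. For this
mixture, \eqref{eq:K} is the kernel of the sampler studied in \cite{At}.

\begin{algorithm}\label{algo}
Start from $\theta\sim\nu_0$. At each step, keep $\theta$ with probability $1/2$.
Otherwise draw $\delta\sim\Pi(\cdot\vert\theta,z)$ and replace $\theta$ by a draw
from $\Pi(\cdot\vert\delta,z)$.
\end{algorithm}

We keep the normalization and the prior of \cite{At}.

\begin{assumption}\label{H1}
The columns satisfy $\|X_j\|_2^2=n$. The prior satisfies $0<\gamma<1/(2\rho)$ and
$\mathsf q/(1-\mathsf q)=p^{-(u+1)}$, where $u>0$ is an absolute constant.
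\end{assumption}

Given a reference model $\dstar$ and an integer $k\geq0$, set
\[
\D_k=\left\{\delta\supseteq\dstar:\ \|\delta\|_0\leq\|\dstar\|_0+k\right\},
\qquad
\Lambda=p^{u+1}\sqrt{1+\frac{n}{\sigma^2\rho}} .
\]
Variables outside $\dstar$ are called false positives. Our main result follows.

\begin{theorem}\label{thm:main}
Assume H\ref{H1}, and let $z\in\rset^n$ and $\dstar\in\Delta$ satisfy
$\Pi(\dstar\vert z)\geq1/2$. Start Algorithm \ref{algo} from
$\nu_0=\Pi(\cdot\vert\dinit,z)$, where $\dinit\supseteq\dstar$ has $\FP$ false
positives. Then for all integers $k,N\geq0$,
\begin{equation}\label{eq:main}
\|\nu_0K^N-\pi\|_\tv^2\leq
2\Lambda^{\FP}\exp\left(-\frac{\sqrt{\gamma\rho}\,N}{4(k+1)^2\Lambda^k}\right)
+4\Lambda^{2\FP}\left(1-\Pi(\D_k\vert z)\right).
\end{equation}
In particular, let $\zeta_0\in(0,1)$, and suppose that $k$ satisfies
\begin{equation}\label{eq:contr}
\Pi(\D_k\vert z)\geq1-4p^{-u(k+1)/2}
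\end{equation}
and
\begin{equation}\label{eq:k}
k+1\geq4\left(1+\frac1u\right)\FP
+\frac{2\FP}{u}\,\frac{\log\left(1+\frac{n\FP}{\sigma^2\rho}\right)}{\log p}
+\frac2u\,\frac{\log(320/\zeta_0^2)}{\log p}.
\end{equation}
Then $\|\nu_0K^N-\pi\|_\tv\leq\zeta_0$ for all
\begin{equation}\label{eq:N0}
N\geq N_0:=\frac{2u\,(k+1)^3\log p}{\sqrt{\gamma\rho}}\;\Lambda^k .
\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof:main}.
\end{proof}

The statement in \cite{At} involves further quantities, which we recall only to
make the comparison. There $z$ is a realization of
$\mathbf N(X\theta_\star,\sigma^2I_n)$, and
$\dstar=\{j:|\theta_{\star,j}|>\sigma\sqrt{\log(p)/n}\}$. Let
$s_\star=\|\theta_\star\|_0$ and $\tilde s_\star=\|\dstar\|_0$, and let
$\tilde\theta_\star$ be the restriction of $\theta_\star$ to $\dstar$. Define
\[
L_\delta=I_n+\frac1{\sigma^2}XD_{(\delta)}X',\qquad
\mathcal C(s)=\max_{\|\delta\|_0\leq s}\ \max_{j\neq\ell}
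|X_j'L_\delta^{-1}X_\ell| .
\]
The set $\mathcal E_k$ consists of those $z$ for which
$\Pi(\dstar\vert z)\geq1/2$, \eqref{eq:contr} holds, and
\[
|X_j'L_\delta^{-1}(z-X\theta_\star)|\leq2\sigma\sqrt{(k+1)n\log p}
\qquad(\delta\in\D_k,\ 1\leq j\leq p).
\]

\begin{assumption}\label{H2}
For some $\varrho>0$ and $s_0\in\{1,\ldots,p-1\}$, we have
$v'X'L_\delta^{-1}Xv\geq\varrho n\|v\|_2^2$ whenever $\|\delta\|_0\leq s_0$ and
$v\in\rset^p$ has at most $s_0$ nonzero entries, all outside $\delta$.
\end{assumption}

\begin{corollary}[Theorem 6 of \cite{At}]\label{cor:at}
Assume H\ref{H1} and H\ref{H2}, take $\nu_0$ as in Theorem \ref{thm:main}, and
let $\zeta_0\in(0,1)$. Suppose that $z\in\mathcal E_k$ for some
$k\in\{0,\ldots,s_0\}$ satisfying \eqref{eq:k}. Put
\[
M=\frac1{\gamma\rho}\;
p^{\frac1{2\varrho}\left(s_\star+2\sqrt{1+k}
+\frac{\|\tilde\theta_\star\|_1\mathcal C(\tilde s_\star+k)}
{\sigma\sqrt{n\log p}}\right)^2}
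p^{k(u+1)}\left(1+\frac{nk}{\sigma^2\rho}\right)^{k/2}.
\]
Then $\|\nu_0K^N-\pi\|_\tv\leq\zeta_0$ for all $N\geq2uM$. In particular, for
$\zeta_0\leq1/2$ this holds for all $N\geq A\log(1/\zeta_0)M$, with the absolute
constant $A=3u$.
\end{corollary}
\begin{proof}
See Section \ref{sec:proof:cor}.
\end{proof}

\begin{remark}\label{rem:zeta}
In \cite{At} the threshold is written $A\log(1/\zeta_0)M$ for all
$\zeta_0\in(0,1)$. The corollary gives this form on any interval $(0,\zeta_1]$
with $\zeta_1<1$, by taking $A=2u/\log(1/\zeta_1)$. No proof can give it
uniformly as $\zeta_0\uparrow1$. The threshold would tend to zero and allow
$N=1$, whereas Lemma \ref{lem:lower} exhibits an instance that meets all the
hypotheses and has $\|\nu_0K-\pi\|_\tv>1$. The logarithm in \cite{At} must
therefore be read as bounded away from zero, for example as $\log(2/\zeta_0)$.
With that reading, $A=3u$ works for every $\zeta_0\in(0,1)$.
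\end{remark}

\subsection{Discussion}

The source of the simplification is visible in inequality \eqref{eq:joint} below.
If $\delta'$ is $\delta$ with one more variable, it says that
$\pi_{\delta'}\geq\kappa\pi_\delta$ with
$\kappa=\sqrt{\gamma\rho}\,p^{-(u+1)}w_\delta/w_{\delta'}$. The argument of
\cite{At} bounds the smallest overlap $\kappa$ and the smallest weight
separately. It therefore needs an \emph{upper} bound on the posterior odds
$w_{\delta'}/w_\delta$. This is where H\ref{H2}, the coherence and the noise
enter, and it produces the first power of $p$ in $M$. Lemma \ref{lem:key} uses
only the product $\kappa w_{\delta'}$, so \emph{lower} bounds on the odds are
enough. These hold for every $z$.

As a result, the exponent of $p$ in \eqref{eq:N0} does not involve the sparsity,
the size of the signal or the correlations in the design. Those features still
matter for posterior contraction, which is a hypothesis here as it is in
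\cite{At}; see \cite{NH14} for results of that kind. The dependence on the spike
variance improves from $\gamma^{-1}$ to $\gamma^{-1/2}$, and Lemma
\ref{lem:lower} shows that the new exponent is sharp.

Like $M$, the bound $N_0$ is polynomial for bounded $k$. We do not claim that its
growth in $k$ is optimal, and we do not treat initial models with false
negatives. For a related Metropolis--Hastings sampler, contraction alone does not
give fast mixing from every starting point \cite{YWJ16}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:key}}\label{sec:proof:key}

Let $(J,Y)$ have joint density $w_i\pi_i(y)$. Suppose that the current law of the
chain is $f\pi$ with $0\leq f\leq B$. Put $m_i=\int f\,\rmd\pi_i\in[0,B]$ and
$R=\sum_iw_i\Var_{\pi_i}(f)$. The law of total variance reads
\begin{equation}\label{eq:total}
\Var_\pi(f)=R+\Var(m_J).
\end{equation}

A non-lazy step selects the label $i$ with probability
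$\int\pi(i\vert x)f(x)\pi(x)\rmd x=w_im_i$. The new state then has density
$\sum_iw_im_i\pi_i(y)=\pi(y)\,\PE[m_J\vert Y=y]$. So the next law of the chain is
$f^+\pi$, where
\[
f^+(y)=\tfrac12f(y)+\tfrac12\PE[m_J\vert Y=y]\in[0,B].
\]
Variance is convex, and conditional expectation does not increase it. By
\eqref{eq:total},
\begin{equation}\label{eq:drop}
\Var_\pi(f^+)\leq\tfrac12\Var_\pi(f)+\tfrac12\Var(m_J)=\Var_\pi(f)-\tfrac12R .
\end{equation}

We now bound $R$ from below. If $i\to j$, then by Jensen's inequality
\[
R\geq w_i\int(f-m_i)^2\,\rmd\pi_i\geq c\int(f-m_i)^2\,\rmd\pi_j
\geq c\,(m_j-m_i)^2 .
\]
Hence $|m_i-m_{i_\star}|\leq k\sqrt{R/c}$ for $i\in\I_0$, while
$|m_i-m_{i_\star}|\leq B$ for every $i$. Using \eqref{eq:total} and $c\leq1$,
\[
\Var_\pi(f)\leq R+\PE(m_J-m_{i_\star})^2\leq\frac{(k+1)^2}{c}\,R+B^2\eta .
\]
With $\lambda=c/(2(k+1)^2)\in(0,1)$, this and \eqref{eq:drop} give
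\[
\Var_\pi(f^+)-B^2\eta\leq(1-\lambda)\left(\Var_\pi(f)-B^2\eta\right).
\]
Let $f_N$ be the density of $\nu_0K^N$ with respect to $\pi$. We have
$\Var_\pi(f_0)\leq\int f_0^2\,\rmd\pi\leq B$, so the Cauchy--Schwarz inequality
and iteration yield
\[
\|\nu_0K^N-\pi\|_\tv^2=\left(\int|f_N-1|\,\rmd\pi\right)^2
\leq\Var_\pi(f_N)\leq Be^{-\lambda N}+B^2\eta .
\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof:main}

Let $\delta'=\delta\cup\{j\}$ with $j\notin\delta$. Passing from $\delta$ to
$\delta'$ in \eqref{eq:post} changes only the prior of the $j$-th coordinate.
Since $1/\gamma>\rho$, we have for every $\theta$
\begin{equation}\label{eq:joint}
\frac{w_{\delta'}\pi_{\delta'}(\theta)}{w_\delta\pi_\delta(\theta)}
=\frac{\sqrt{\gamma\rho}}{p^{u+1}}\;
e^{\frac12\left(\frac1\gamma-\rho\right)\theta_j^2}
\geq\frac{\sqrt{\gamma\rho}}{p^{u+1}}\geq\frac{\sqrt{\gamma\rho}}{\Lambda}.
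\end{equation}
Integrating $\theta$ out of \eqref{eq:post} gives
$w_\delta\propto p^{-(u+1)\|\delta\|_0}\varphi(z;\sigma^2L_\delta)$, where
$L_\delta=I_n+\sigma^{-2}XD_{(\delta)}X'$. Now
$L_{\delta'}=L_\delta+\tau X_jX_j'$ with $\tau=(1/\rho-\gamma)/\sigma^2>0$. Thus
$L_{\delta'}^{-1}\preceq L_\delta^{-1}\preceq I_n$, and
\begin{equation}\label{eq:weights}
\frac{w_{\delta'}}{w_\delta}
\geq\frac1{p^{u+1}}\sqrt{\frac{\det L_\delta}{\det L_{\delta'}}}
=\frac{1}{p^{u+1}\sqrt{1+\tau X_j'L_\delta^{-1}X_j}}\geq\frac1\Lambda .
\end{equation}
Because $w_{\dstar}\geq1/2$, it follows that $w_\delta\geq1/(2\Lambda^\ell)$ for
all $\delta\in\D_\ell$ and all $\ell\geq0$. In particular
$\nu_0\leq\pi/w_{\dinit}\leq2\Lambda^{\FP}\pi$.

Take $\delta'\in\D_k\setminus\{\dstar\}$ and delete one false positive to obtain
$\delta\in\D_{k-1}$. By \eqref{eq:joint},
\[
w_{\delta'}\pi_{\delta'}\geq\frac{\sqrt{\gamma\rho}}{\Lambda}\,w_\delta\pi_\delta
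\geq c\,\pi_\delta,\qquad c:=\frac{\sqrt{\gamma\rho}}{2\Lambda^k}.
\]
At most $k$ such deletions lead to $\dstar$. Lemma \ref{lem:key}, with
$\I_0=\D_k$, $i_\star=\dstar$ and $B=2\Lambda^{\FP}$, now gives \eqref{eq:main}.

For the second assertion, put $Q=p^{u(k+1)/2}$. Multiplying \eqref{eq:k} by
$\frac u2\log p$ and exponentiating,
\[
Q\geq\frac{320}{\zeta_0^2}\,p^{2(u+1)\FP}
\left(1+\frac{n\FP}{\sigma^2\rho}\right)^{\FP}
\geq\frac{320}{\zeta_0^2}\,\Lambda^{2\FP}.
\]
For $N\geq N_0$ the exponential in \eqref{eq:main} is at most $1/Q$, and
$1-\Pi(\D_k\vert z)\leq4/Q$ by \eqref{eq:contr}. The right side of
\eqref{eq:main} is then at most $18\Lambda^{2\FP}/Q\leq\zeta_0^2$.
\hfill$\square$

\subsection{Proof of Corollary \ref{cor:at}}\label{sec:proof:cor}

Theorem \ref{thm:main} applies, so it suffices to show that $N_0\leq2uM$. Taking
$\delta=0$ and $v=(1,0,\ldots,0)$ in H\ref{H2} gives $\varrho\leq1$. The first
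exponent of $p$ in $M$ is therefore at least $2(k+1)$, and
\[
M\geq p^{2(k+1)}\Lambda^k/\sqrt{\gamma\rho}.
\]
With $x=k+1$ we have $x^2\leq2^{x+1}\leq2p^x$ and $x\log p\leq p^x/2$. Hence
$(k+1)^3\log p\leq p^{2(k+1)}$, as required. The last assertion follows from
$3\log2>2$. \hfill$\square$

\appendix
\section{Some complementary results}

The first result supports Remark \ref{rem:zeta}. It also shows that
$\gamma^{-1/2}$ in \eqref{eq:N0} cannot be replaced by $\gamma^{-a}$ with
$a<1/2$.

\begin{lemma}\label{lem:lower}
Let $n=p=100$, $X=10I_p$, $\sigma=\rho=u=1$, $\theta_\star=0$, $z=0$,
$\dinit=\{1\}$ and $k=13$. The hypotheses of Corollary \ref{cor:at} hold for all
$\gamma\in(0,1/2)$ and $\zeta_0\in[1/2,1)$. There is $c_0>0$ such that, for all
small enough $\gamma$,
\[
\|\nu_0K^N-\pi\|_\tv\geq\frac32\qquad\text{whenever}\qquad
N\leq\frac{c_0}{\sqrt{\gamma\log(1/\gamma)}} .
\]
\end{lemma}
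\begin{proof}
Here $\dstar$ is empty and $\FP=1$. The pairs $(\delta_j,\theta_j)$ are
independent under the posterior, and the odds of $\delta_j=1$ are
$p^{-2}\sqrt{(1+n\gamma)/(1+n)}\leq p^{-2}$. A union bound gives
$1-\Pi(\D_\ell\vert z)\leq p^{-(\ell+1)}$ for all $\ell\geq0$. Since
$z=X\theta_\star$, it follows that $z\in\mathcal E_k$. The quadratic form in
H\ref{H2} equals $n\|v\|_2^2/(1+n\gamma)$, so we may take $\varrho=1/51$ and
$s_0=99$. The right side of \eqref{eq:k} is at most
$8+2\log(101\cdot1280)/\log100<14$.

Put $t=2\sqrt{\gamma\log(1/\gamma)}$ and $E=\{|\theta_1|>t\}$, and let
$\gamma\to0$. If $\delta_1=1$, then $\theta_1\sim\mathbf N(0,1/101)$ under
$\pi_\delta$, so $\pi_\delta(E^c)=O(t)$. For $\theta\in E$, the identity in
\eqref{eq:joint} gives
\[
\Pi(\delta_1=0\vert\theta,z)\leq p^2\gamma^{-1/2}e^{-t^2/(4\gamma)}
=p^2\sqrt\gamma=O(t).
\]
Thus $\nu_0(E^c)$ and $\sup_{\theta\in E}K(\theta,E^c)$ are both $O(t)$, and
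$\nu_0K^N(E^c)=O((N+1)t)$. In the stated range of $N$ this is at most $1/8$, if
$c_0$ and $\gamma$ are small. On the other hand, given $\delta_1=0$, the
coordinate $\theta_1$ is centered with variance at most $\gamma$. Chebyshev's
inequality gives $\pi(E)\leq p^{-2}+\gamma/t^2\leq1/8$ for small $\gamma$. The
distance is therefore at least $2(7/8-1/8)$.
\end{proof}

The general mixture theorem \cite[Theorem 3]{At} was not needed above, but
comparing component means shortens its proof too. The path argument is that of
\cite{MR02,At}. The overlap inequality that \cite{At} imports from \cite{MR02} is
replaced by the one-line bound \eqref{eq:edge}.

Take $\pi$ as in Section \ref{sec:mix}. For each $i$ let $K_i$ be a Markov kernel
reversible for $\pi_i$. The kernel $\sum_i\pi(i\vert x)K_i(x,\rmd y)$ has
Dirichlet form
\[
\mathcal E(f,f)=\frac12\sum_{i\in\I}w_i\iint(f(y)-f(x))^2\,
\pi_i(\rmd x)K_i(x,\rmd y).
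\]
For $i$ in a subset $\I_0$ of $\I$, choose a set $\cB_i$ with $\pi_i(\cB_i)>0$
and put $\mu_i=\pi_i(\cdot\vert\cB_i)$. Let $g_i\geq0$ be such that, for all
$f\in L^2(\pi)$,
\[
\iint_{\cB_i\times\cB_i}(f(y)-f(x))^2\,\pi_i(\rmd x)K_i(x,\rmd y)
\geq g_i\iint_{\cB_i\times\cB_i}(f(y)-f(x))^2\,\pi_i(\rmd x)\pi_i(\rmd y).
\]
One such number is the $\cB_i$-restricted spectral gap of $K_i$ defined in
\cite{At}.

\begin{proposition}\label{prop:mix}
Suppose that $\I_0$ carries a connected graph of diameter $\mathsf D\geq1$, with
$\int\min(\mu_i,\mu_j)\,\rmd x\geq\kappa>0$ for each edge $\{i,j\}$. Let
$r\in(2,\infty]$ and $\zeta\in(0,1/2)$ satisfy
$\sum_{i\in\I_0}w_i\pi_i(\cB_i)\geq1-(\zeta/10)^{1+2/(r-2)}$. Then for all $f$
with $\|f\|_{L^r(\pi)}=1$,
\[
\mathcal E(f,f)\geq\frac{\kappa}{2\mathsf D}\,
\min_{i\in\I_0}\left\{w_ig_i\,\pi_i(\cB_i)^2\right\}
\left(\Var_\pi(f)-\frac\zeta2\right).
\]
\end{proposition}
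\begin{proof}
Let $m_i$ and $v_i$ be the mean and variance of $f$ under $\mu_i$, and put
$S=\sum_{i\in\I_0}v_i$. By the choice of $g_i$ we have
$\mathcal E(f,f)\geq\sum_{i\in\I_0}w_ig_i\pi_i(\cB_i)^2v_i$. So it suffices to
prove that $\Var_\pi(f)\leq2\mathsf DS/\kappa+\zeta/2$. For an edge $\{i,j\}$,
\begin{equation}\label{eq:edge}
\kappa(m_i-m_j)^2\leq
2\int\left[(f-m_i)^2+(f-m_j)^2\right]\min(\mu_i,\mu_j)\,\rmd x\leq2(v_i+v_j).
\end{equation}
For any $i\neq j$ in $\I_0$, the Cauchy--Schwarz inequality along a shortest path
gives $(m_i-m_j)^2\leq(2\mathsf D/\kappa)(2S-v_i-v_j)$. Since
$\kappa\leq1\leq\mathsf D$,
\[
\iint(f(y)-f(x))^2\mu_i(\rmd x)\mu_j(\rmd y)=v_i+v_j+(m_i-m_j)^2
\leq\frac{4\mathsf DS}{\kappa},
\]
and this also holds for $i=j$. Let $(J,Y)$ and $(J',Y')$ be independent, each
with density $w_i\pi_i(y)$. Let $F$ be the complement of the event
$\{J\in\I_0,\ Y\in\cB_J\}$, so that $\PP(F)^{1-2/r}\leq\zeta/10$. By symmetry and
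H\"older's inequality,
\[
\Var_\pi(f)=\tfrac12\PE(f(Y)-f(Y'))^2
\leq\frac{2\mathsf DS}{\kappa}+\PE\left[(f(Y)-f(Y'))^2\mathbf 1_F\right]
\leq\frac{2\mathsf DS}{\kappa}+\frac{4\zeta}{10}.\qedhere
\]
\end{proof}

The $\zeta$-spectral gap of \cite{At} is the infimum of
$\mathcal E(f,f)/(\Var_\pi(f)-\zeta/2)$ over all such $f$ with
$\Var_\pi(f)>\zeta$. Proposition \ref{prop:mix} shows that it is at least
$\frac{\kappa}{2\mathsf D}\min_{i\in\I_0}\{\pi_i(\cB_i)^2\}
\min_{i\in\I_0}\{w_ig_i\}$, which is \cite[Theorem 3]{At}.

\end{document}
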